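# Unequal Price Slopes in Multi-cluster Games of Energy Internet: The Boundary between Polynomial Time and PPAD-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Competition in an Energy Internet can be described by a multi-cluster game, in which the prosumers of a subnet share one decision and each prosumer faces its own affine prices. Chen and Yi proposed this model with an equilibrium seeking algorithm whose analysis assumes strong monotonicity. We determine how much slope heterogeneity any efficient algorithm can tolerate. Throughout, production costs are diagonal quadratics, each subnet's cost is convex in its own decision, the number $m\ge2$ of subnets is fixed, and the number of markets grows. If slopes may differ inside a subnet by any fixed factor above one, approximating an equilibrium is PPAD-complete, already for two subnets of two prosumers without shared constraints. If slopes differ only between subnets, by a factor of at most $\Delta$ in each market, the problem is polynomial up to an explicit threshold $\Delta_m=1+4/\sqrt m+O(1/m)$. Above the threshold it is PPAD-complete once three prosumers per subnet, or shared constraints, are allowed. The remaining case is solved for all $\Delta$ by a distributed algorithm that contracts by the factor $1-1/m$. For subnet-wide slopes in the range $(1,3)$ simulated by Chen and Yi, and sufficiently large subnets, the transition occurs between 13 and 14 subnets.

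## I. INTRODUCTION

Multi-cluster games describe networks in which agents cooperate inside groups while the groups compete [2], [3]. Their generalized Nash equilibria (GNE) are usually sought through a variational inequality (VI). Operator splitting then gives distributed algorithms under full-decision information [4] and under partial-decision information [5], [6]. The guarantees for these algorithms rest on monotonicity of the pseudo-gradient.

Chen and Yi [1] developed a forward-backward-forward algorithm of this kind and applied it to the Energy Internet (EI). In their model every prosumer has its own allocation matrix and its own price slopes, and all prosumers of a subnet must adopt the same decision. Their convergence theorem assumes a strongly monotone pseudo-gradient [1, Assumption 4], but no condition on the EI data is given that ensures it. With a common slope in each market, the game has a strongly convex potential. One may therefore hope that a better algorithm covers the whole model, or at least all nearly equal slopes.

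The closest complexity results concern players without a cluster structure. Abolhassani et al. [7] gave polynomial algorithms for classes of network Cournot games with common prices. Harks and Timmermans [8] did so for firm-specific affine prices and costs that are quadratic in total output. They used singleton splittable congestion games, and polymatroid strategy sets are treated in [9]. Klimm and Warode [10] proved PPAD-completeness for two-player splittable routing with player-specific affine costs, in a class with no bound on the ratio of slopes. Complexity thresholds for network Cournot games are also the subject of the recent preprint [11], whose statements we have not been able to compare with ours.

This paper classifies the EI model by subnet size, by the slope ratio $\rho$ inside a subnet, and by the overall slope ratio $\Delta$. Both ratios are measured market by market. We assume diagonal quadratic production costs and convex subnet costs. There are three contributions.

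1. **No heterogeneity inside a cluster can be tolerated.** For every rational $h\in(0,1]$, two subnets of two prosumers with slopes in $\{1,1+h\}$ give a PPAD-hard problem at constant accuracy. The production costs have curvature at least of order $h^2$. This order is optimal when each market receives boundedly many deliveries.
2. **Heterogeneity between clusters has an exact threshold.** For $\rho=1$, the game is strongly monotone whenever $\Delta\le\Delta_m$. For every larger rational $\Delta$ it is PPAD-hard, either with three prosumers per subnet or with shared constraints.
3. **Clusters of two escape the threshold.** For $\rho=1$, at most two prosumers per subnet and no shared constraints, a distributed algorithm contracts at a rate independent of all costs and slopes. It yields an exact polynomial-time method for a class that contains the Cournot model of [8].

The resulting classification, for fixed $m\ge2$, is as follows.

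| Class | One prosumer | Two prosumers | Three or more |
|---|---|---|---|
| $\rho=1$, $\Delta\le\Delta_m$ | polynomial | polynomial | polynomial |
| $\rho=1$, $\Delta>\Delta_m$, no shared constraints | polynomial | polynomial | PPAD-complete |
| $\rho=1$, $\Delta>\Delta_m$, shared constraints | PPAD-complete | PPAD-complete | PPAD-complete |
| $\rho>1$ | not applicable | PPAD-complete | PPAD-complete |

The lower bounds apply even to centralized algorithms with full information. They start from Pure-Circuit [12]. Encoding its gates by linear thresholds follows [12], [13], and copying variables by quadratic penalties is a standard device.

Section II states the game and the computational problem. Section III presents the algorithm. Section IV gives the upper and lower bounds, Section V specializes them to parameter ranges of [1], and Section VI concludes. The longer proofs are collected in Appendix A.

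**Notations.** We write $[m]=\{1,\dots,m\}$ and $\mathbf 1$ for the all-ones vector. $N_{\mathcal K}$ and $P_{\mathcal K}$ are the normal cone of, and the projection onto, a closed convex set $\mathcal K$. We put $\|x\|_D^2=x^TDx$. For matrices, $\|\cdot\|_\infty$ is the induced norm. A matrix $M$, not necessarily symmetric, is positive definite if $x^TMx>0$ for all $x\ne0$, and semidefiniteness is defined likewise.

## II. GAME FORMULATION

### A. Multi-cluster Games of Energy Subnets

We use the model of [1, Sec. V]. A *network* has $m\ge2$ subnets and $w$ markets. Subnet $j$ has $n_j$ prosumers, whose common decision is a vector $x^j$ in a box $\Omega^j=[0,r^j]$.

Prosumer $i$ of subnet $j$ has a zero-one allocation matrix $T_i^j$ with $w$ rows and exactly one 1 in each column. A 1 in position $(s,e)$ is a *delivery* of coordinate $e$ to market $s$. Several coordinates may be delivered to the same market. The total supply is $Y=\sum_{j,i}T_i^jx^j$. The prosumer has a diagonal matrix $D_i^j$ of positive price slopes, one for each market, and the cost

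$$f_i^j(x)=(x^j)^TQ_i^jx^j+(q_i^j)^Tx^j-(p_i^j-D_i^jY)^TT_i^jx^j. \tag{1}$$

Put $Q^j=\sum_iQ_i^j$, $B^j=\sum_iT_i^j$ and $C^j=\sum_iD_i^jT_i^j$, and collect the linear terms in $g^j$. Subnet $j$ minimizes

$$f^j(x)=\sum_if_i^j(x)=(x^j)^TQ^jx^j+(g^j)^Tx^j+Y^TC^jx^j. \tag{2}$$

The feasible set is $\mathcal K=\{x\in\Omega:Ax\le b\}$, where $\Omega=\prod_j\Omega^j$ and $A,b$ are arbitrary, as in [1, Sec. II]. Without shared constraints, $\mathcal K=\Omega$.

**Assumption 1:** All data are rational, each $Q_i^j$ is diagonal and positive definite, each $f^j$ is convex in $x^j$, and $\mathcal K$ has a Slater point.

The pseudo-gradient $F(x)=Mx+g$ has blocks

$$F^j(x)=2Q^jx^j+g^j+(C^j)^TY+(B^j)^TC^jx^j. \tag{3}$$

We call a network *coherent* if $D_i^j=D^j$ does not depend on $i$. Market $s$ then has a slope vector $d_s=(D^j_{ss})_{j\in[m]}$, and convexity of $f^j$ is automatic. With $Q=\operatorname{diag}(Q^j)$ and $B_sx=((B^jx^j)_s)_{j\in[m]}$, we get

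$$F(x)=2Qx+g+\sum_sB_s^TJ(d_s)B_sx,\qquad J(d)=\operatorname{diag}(d)(I+\mathbf 1\mathbf 1^T). \tag{4}$$

*Remark:* Our constructions use boxes centered at zero and arbitrary $g$. Translating the boxes only changes $g$. Any $g$ is obtained by taking $p_i^j=p\mathbf 1$ and $q_i^j=g^j/n_j+p\mathbf 1$. For large $p$, all linear production costs and all prices on $\Omega$ are positive.

### B. Equilibrium Computation

A point $x\in\mathcal K$ is an *$\varepsilon$-solution* of $\mathrm{VI}(F,\mathcal K)$, or an *$\varepsilon$-equilibrium*, if

$$\xi-F(x)\in N_{\mathcal K}(x)\quad\text{for some }\xi\text{ with }\|\xi\|_\infty\le\varepsilon. \tag{5}$$

For $\varepsilon=0$ this is the variational GNE sought in [1], and we call it an equilibrium.

Fix integers $m\ge2$, $\nu\ge1$ and rationals $1\le\rho\le\Delta$, with $\rho=1$ if $\nu=1$. The class $\mathrm{EI}(m,\nu,\rho,\Delta)$ consists of the networks satisfying Assumption 1 in which:

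- there are $m$ subnets, each with at most $\nu$ prosumers;
- any two slopes in the same market have ratio at most $\Delta$;
- that ratio is at most $\rho$ for prosumers of the same subnet.

We use three known facts.

- **(F1)** Rational convex quadratic programs can be solved exactly in polynomial time [14]. So can monotone affine VIs on polytopes, whose KKT systems are positive semidefinite linear complementarity problems.
- **(F2)** For polynomial-time computable self-maps $\Phi$ of a box, with Lipschitz constants of polynomial bit length, finding $x$ with $\|x-\Phi(x)\|_\infty\le\varepsilon$ is in PPAD [15].
- **(F3)** An affine VI with a positive definite matrix has at most one solution. Hence a feasible zero of its mapping is its only solution.

**Lemma 1:** Under Assumption 1, computing an $\varepsilon$-equilibrium for a given rational $\varepsilon>0$ is in PPAD.

*Proof:* By (F1), fact (F2) applies to $\Phi(x)=P_{\mathcal K}(x-F(x))$. The point $x'=\Phi(x)$ satisfies $x-x'-F(x)\in N_{\mathcal K}(x')$. It is therefore a $(1+\|M\|_\infty)\|x-x'\|_\infty$-equilibrium. ∎

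## III. DISTRIBUTED ALGORITHM

This section treats coherent networks without shared constraints. Subnet $j$ keeps an estimate $\theta^j\in\mathbb R^w$ of $Y+B^jx^j$, the vector that determines its marginal revenue. The update comes from the identity $(I+\mathbf 1\mathbf 1^T)^{-1}=I-\mathbf 1\mathbf 1^T/(m+1)$, which also underlies the block Laplacians of [10].

> **Algorithm 1.** Start from $\theta^j[0]=0$. At iteration $k$, every subnet $j$ obtains $\psi^j=\sum_{l\ne j}\theta^l[k]$ and computes
>
> $$x^j[k]\in\arg\min_{z\in\Omega^j}\Big\{z^TQ^jz+(g^j)^Tz+\frac{\|\psi^j+(m+1)B^jz\|_{D^j}^2}{2m(m+1)}\Big\}, \tag{6}$$
>
> $$\theta^j[k+1]=\frac{\psi^j+(m+1)B^jx^j[k]}{m}. \tag{7}$$

*Remark:* Only the sum $\sum_l\theta^l[k]$ is needed from outside a subnet. In the architecture of [1], the leaders can compute it along a spanning tree of their graph. Problem (6) uses only the subnet's own data and can be assigned to its virtual center. There is no step-size or communication strength to tune.

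## IV. CONVERGENCE ANALYSIS AND LOWER BOUNDS

### A. Tractable Networks

The first result needs no monotonicity.

**Theorem 1:** Consider a coherent network with $n_j\le2$ for all $j$, diagonal positive semidefinite $Q^j$, and no shared constraints. Algorithm 1 has a unique fixed point $\theta^*$, and

$$\|\theta[k]-\theta^*\|_1\le(1-1/m)^k\|\theta^*\|_1 .$$

Any minimizers of (6) at $\theta^*$ form an equilibrium. For rational data, an exact equilibrium can be computed in polynomial time, even if $m$ and the slopes are unrestricted parts of the input.

*Remark:* Suppose the second prosumer delivers every coordinate to one market that no one else uses. This adds a cost quadratic in total output, and with sufficiently large boxes gives the Cournot model of [8]. Theorem 1 allows both allocation matrices to be arbitrary.

For larger subnets we turn to monotonicity. Let $\Delta_m>1$ be the solution of

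$$\Delta_m+\frac1{\Delta_m}=2+\frac{4(m+1)}{\lfloor m^2/4\rfloor}. \tag{8}$$

Then $\Delta_m=1+4/\sqrt m+O(1/m)$. The next lemma is a calculation of Kantorovich type.

**Lemma 2:** If $\Delta\le\Delta_m$, then $J(d)$ is positive semidefinite for all $d\in[1,\Delta]^m$. If $\Delta>\Delta_m$, there are $d\in\{1,\Delta\}^m$ and $y\in\mathbb Z^m$ with $y^TJ(d)y<0$.

**Theorem 2:** Let Assumption 1 and one of the following conditions hold.

1. The network is coherent and its slope ratio in each market is at most $\Delta_m$.
2. All slopes lie in $[1,1+h]$, each market receives at most $L$ deliveries, and $Q_i^j\succ\frac14Lh^2I$ for all $i,j$.

Then $F$ is strongly monotone. The unique equilibrium can be computed exactly in polynomial time, with or without shared constraints.

The proof does not use equality of the prosumers' decisions. Either condition therefore also implies Assumption 4 of [1].

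### B. Lower Bounds

In all our hard instances, the numbers in the data come from a finite set that depends only on the fixed parameters. Hardness at constant accuracy is thus not an effect of rescaling.

A *circuit* has nodes $[N]$ and a set of gates. Each gate has disjoint sets of inputs and outputs, of sizes $(1,1)$, $(2,1)$ or $(1,2)$. Each node is an input of exactly one gate and an output of exactly one gate. Let $W_{kk'}=1$ if $k'$ is an input and $k$ an output of the same gate, and $W_{kk'}=0$ otherwise. Given $c\in\{0,1,\pm\frac12\}^N$, put $H(u)=Wu+c$.

**Lemma 3:** Finding a $\frac14$-solution of $\mathrm{VI}(H,[-1,1]^N)$ is PPAD-hard.

The first lower bound exploits the cluster structure. A subnet can shift supply between two prosumers with different slopes. This changes its marginal revenue and leaves the total supply unchanged. With suitable costs for such shifts, a subnet ignores its rival in one market and amplifies the rival's signal in another.

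**Theorem 3:** There is an absolute constant $c_0>0$ with the following property. For every rational $h\in(0,1]$, computing a $c_0h$-equilibrium is PPAD-hard for networks that satisfy Assumption 1 and have:

- two subnets of two prosumers, and no shared constraints;
- all slopes in $\{1,1+h\}$, and at most seven deliveries per market;
- $Q_i^j\succeq c_0h^2I$ for all $i,j$.

By Theorem 2, the same class is polynomial once $Q_i^j\succ\frac74h^2I$.

For coherent networks we use an intermediate object. A *signed network* is a VI whose mapping has the form (4), with $Q$ diagonal and positive definite and with arbitrary integer matrices $B^j$. Its box is $\prod_k[-R_k,R_k]$ with $R_k\in\{1,2\}$. A family of signed networks is *bounded* if its data come from a finite set of rationals, and the rows and columns of the $B^j$ have boundedly many nonzero entries.

**Lemma 4:** For $m\ge2$ and rational $\Delta>\Delta_m$, there are $\delta>0$ and a bounded family of signed networks, with slope ratio at most $\Delta$ in each market, for which finding a $\delta$-solution is PPAD-hard.

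**Lemma 5:** Given a bounded family of signed networks and $\delta>0$, there is $\varepsilon>0$ such that finding a $\delta$-solution reduces in polynomial time to finding an $\varepsilon$-equilibrium of a coherent network with the same subnets. The network can be chosen to have either

- (a) three prosumers per subnet and no shared constraints, or
- (b) one prosumer per subnet and shared constraints.

Each of its slope vectors occurs in the signed network or is a multiple of $\mathbf 1$.

These results combine into the classification.

**Theorem 4:** Consider the class $\mathrm{EI}(m,\nu,\rho,\Delta)$.

1. Without shared constraints, an exact equilibrium can be computed in polynomial time if $\rho=1$ and either $\nu\le2$ or $\Delta\le\Delta_m$.
2. With shared constraints, the same holds if $\rho=1$ and $\Delta\le\Delta_m$.

In every other case there is a constant $\varepsilon>0$ for which computing an $\varepsilon$-equilibrium is PPAD-complete.

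*Proof:* The polynomial cases are Theorems 1 and 2, and membership in PPAD is Lemma 1. If $\rho>1$, apply Theorem 3 with $h=\min\{\rho-1,1\}$ and add $m-2$ subnets that use separate markets. If $\rho=1$ and $\Delta>\Delta_m$, apply Lemmas 4 and 5. ∎

## V. APPLICATION IN ENERGY INTERNET

Equation (8) gives the following thresholds, rounded except for $\Delta_{13}=3$.

| $m$ | 2 | 3 | 5 | 10 | 13 | 14 | 100 |
|---|---|---|---|---|---|---|---|
| $\Delta_m$ | 13.93 | 9.90 | 5.83 | 3.47 | 3 | 2.88 | 1.49 |

A small example shows what changes above the threshold. Take two markets and two subnets of five prosumers, with scalar decisions in $[0,1]$. In subnet 1, four prosumers deliver to market 1 with slope 1, and one delivers to market 2 with slope 16. Subnet 2 is the mirror image. With $Q^j=1$ and $g^j=-67$,

$$F(x)=\begin{bmatrix}66&68\\68&66\end{bmatrix}x-67\cdot\mathbf 1 .$$

Both costs are strongly convex in the subnet's own decision, yet $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$ are all equilibria.

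The simulation in [1] has subnets of 4, 2 and 3 prosumers. It draws slopes from $(1,3)$ and the diagonal entries of $Q_i^j$ from $(1,8)$. The lower bounds reach these ranges when the number of markets grows.

**Corollary 1:** Consider networks satisfying Assumption 1 with all slopes in $(1,3)$.

1. Computing an equilibrium to some constant accuracy is PPAD-complete for two subnets of two prosumers, with no shared constraints and all diagonal entries of $Q_i^j$ in $(1,8)$.
2. Every coherent network with at most 13 subnets has a strongly monotone pseudo-gradient.
3. For coherent networks with 14 subnets, a sufficiently large constant number of prosumers and no shared constraints, computing an equilibrium to some constant accuracy is PPAD-complete.

The corollary does not impose the ranges used in [1] for capacities and linear coefficients. It makes no claim about the two-market instance simulated there.

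## VI. CONCLUSION

We classified equilibrium computation in the EI game, with diagonal production costs and convex subnet costs, by subnet size and slope ratios. Unless PPAD has polynomial-time algorithms, only one part of this classification is tractable outside the strongly monotone region: coherent subnets of at most two prosumers without shared constraints.

Two questions remain. The curvature threshold of order $h^2$ is determined only up to a constant. Also, our three-prosumer construction uses markets of different scales, so the threshold for three prosumers with all slopes in one common interval may exceed $\Delta_m$.

## APPENDIX A: PROOFS

**Proof of Theorem 1:** Fix a subnet and omit its index. Take two values of $\psi$ and any corresponding minimizers of (6). Let $\delta\psi$, $\delta x$ and $\delta\theta$ be the differences of the inputs, the minimizers and the outputs (7).

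The gradient of the objective in (6) at a minimizer is $2Qx+g+B^TD\theta$, where $\theta$ is the output. The feasible set is a box and $Q$ is diagonal and nonnegative. The two optimality conditions therefore give

$$\delta x_e\,(B^T\pi)_e\le0\quad\text{for every coordinate }e,\qquad \pi=D\,\delta\theta .$$

Let $\sigma=\operatorname{sgn}(\pi)=\operatorname{sgn}(\delta\theta)$, taken entrywise. Each column of $B$ is a sum of at most two standard basis vectors. Hence $(B^T\sigma)_e$ is zero or has the same strict sign as $(B^T\pi)_e$. It follows that $\sigma^TB\,\delta x\le0$, and

$$m\|\delta\theta\|_1=\sigma^T\big(\delta\psi+(m+1)B\,\delta x\big)\le\|\delta\psi\|_1 .$$

In particular, the output does not depend on the choice of minimizer. Each $\theta^l[k]$ enters $m-1$ of the vectors $\psi^j$. Summing over subnets shows that the iteration is an $\ell_1$-contraction with factor $1-1/m$.

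At the fixed point, (7) reads $(m+1)\theta^j=\sum_l\theta^l+(m+1)B^jx^j$. Summing over $j$ gives $\sum_l\theta^l=(m+1)Y$, so $\theta^j=Y+B^jx^j$. The gradient in (6) is then $F^j(x)$, and $x$ is an equilibrium. Conversely, every equilibrium gives a fixed point by the same formula.

For the exact computation, take an equilibrium and record which coordinates are at a bound. Keep these coordinates fixed, impose the corresponding sign conditions on $F$, and impose $F_e=0$ on the other coordinates. This defines a nonempty rational polytope of equilibria. A vertex has polynomial bit length, and hence so does $\theta^*$.

Run Algorithm 1 using (F1), rounding the iterates to polynomially many bits. By contraction, the accumulated rounding error is at most $m$ times the error of one step. Polynomially many steps bring the iterate close enough to recover $\theta^*$ by continued fractions [16]. One more solution of (6) gives an equilibrium. ∎

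**Proof of Lemma 2:** Put $v_j=\sqrt{d_j}\,y_j$, $a_j=\sqrt{d_j}$ and $a'_j=1/\sqrt{d_j}$. Then

$$y^TJ(d)y=\|v\|^2+(a^Tv)(a'^Tv).$$

The least eigenvalue of the symmetric part of $aa'^T$ is $(m-\|a\|\|a'\|)/2$. So $J(d)$ is positive semidefinite if and only if

$$\Big(\sum_jd_j\Big)\Big(\sum_j1/d_j\Big)\le(m+2)^2 .$$

The left side is convex in each $d_j$ separately, so its maximum on $[1,\Delta]^m$ is attained at a vertex. With $k$ entries equal to $\Delta$, its value is $m^2+k(m-k)(\Delta+1/\Delta-2)$. Maximizing over $k$ gives (8). Finally, a quadratic form that takes a negative value does so at a rational point, and hence at an integer point. ∎

**Proof of Theorem 2:** In case 1, Lemma 2 and (4) give $x^TMx\ge2x^TQx$.

In case 2, put $y^j=B^jx^j$ and $t^j=(C^j-B^j)x^j$. By (3), market $s$ contributes to $x^TMx$ the amount

$$\sum_j(Y_s+y_s^j)(y_s^j+t_s^j)=Y_s^2+Y_s\sum_jt_s^j+\sum_j\big((y_s^j)^2+y_s^jt_s^j\big)\ge-\frac12\Big(\sum_j|t_s^j|\Big)^2 .$$

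By Cauchy–Schwarz, the last square is at most $Lh^2$ times the sum of the squared deliveries to $s$. Therefore

$$x^TMx\ge\sum_{j,i}(x^j)^T\big(2Q_i^j-\tfrac12Lh^2I\big)x^j .$$

In both cases $M$ is positive definite, and (F1) and (F3) apply. ∎

**Proof of Lemma 3:** Pure-Circuit asks for an assignment of values in $\{0,1,\bot\}$ to nodes that satisfies gates of the following types.

- NOT: an input in $\{0,1\}$ forces the opposite output.
- NOR: two inputs 0 force output 1, and any input 1 forces output 0.
- PURIFY: at least one of the two outputs is in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both.

The nodes of a gate are distinct. The problem is PPAD-complete even when every node is an output of exactly one gate and an input of exactly one gate [12, Cor. 2.3].

Read $u_k=-1$ as 0, $u_k=1$ as 1, and all other values as $\bot$. In a $\frac14$-solution, $|H_k(u)|\ge\frac12$ forces $u_k=-\operatorname{sgn}H_k(u)$. So $H_k=u_a$ implements NOT, and $H_k=u_a+u_b+1$ implements NOR.

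For PURIFY with input $a$ and outputs $k,k'$, add a node $a'$ and set

$$H_{a'}=u_a,\qquad H_k=u_{a'}+\tfrac12,\qquad H_{k'}=u_{a'}-\tfrac12 .$$

If $u_a=\pm1$, both outputs equal $u_a$. In every case $H_k-H_{k'}=1$, so at least one output is $\pm1$. The resulting circuit has the required form. ∎

**Proof of Theorem 3:** We reduce from Lemma 3.

*Step 1: The network.* Create markets $I_k$ and $O_k$ for every node $k$. In both subnets, prosumers 1 and 2 have slopes $(1,1+h)$ in $I_k$ and $(1+h,1)$ in $O_k$. The *main* coordinates are the following.

- Subnet 1 owns $u_k\in[-1,1]$ for each node $k$. Its prosumer 1 delivers $u_k$ to $I_k$, and its prosumer 2 delivers $u_k$ to $O_k$.
- Subnet 2 owns $\omega_e$ for each arc $e=(k',k)$ with $W_{kk'}=1$, at production cost $\omega_e^2/3$. Its prosumer 1 delivers $\omega_e$ to $I_k$, and its prosumer 2 delivers $\omega_e$ to $O_{k'}$.

All main deliveries have slope 1.

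A *loop of strength $\kappa$* for a subnet at market $s$ consists of two coordinates $z,z'$ and a new market with all slopes 1. The prosumer with slope 1 at $s$ delivers $z$ to $s$ and $z'$ to the new market. The other prosumer delivers $z'$ to $s$ and $z$ to the new market. The production cost is $(hz')^2/(2\kappa)$.

For each $k$, give subnet 1 a loop of strength $1$ at $O_k$ and a loop of strength $5/2$ at $I_k$. Give subnet 2 a loop of strength $1$ at $I_k$. No market receives more than seven deliveries. Production costs are split equally between the two prosumers. The remaining boxes, the linear terms and a small regularization are specified below.

In each loop use the variables $v=z+z'$ and $t=hz'$. Let $\sigma$ be the sum of the subnet's main deliveries to $s$, and let $y=\sigma+v$. Let $Z$ be the rival's supply to $s$, and write $Y=y+Z$ for the total supply there. Market $s$ and the loop together cost the subnet

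$$Y(y+t)+v^2+\frac{t^2}{2\kappa}. \tag{9}$$

In these variables the costs do not depend on $h$.

*Step 2: Convexity.* The part of (9) that is quadratic in the subnet's own variables is

$$\frac{(t+\kappa y)^2}{2\kappa}+\Big(1-\frac\kappa2\Big)(\sigma+v)^2+v^2 .$$

Its minimum over $(v,t)$ is $\sigma^2/3$ for $\kappa=1$, and $-\sigma^2/3$ for $\kappa=5/2$. Both loops of subnet 1 at node $k$ have $\sigma=u_k$, so their sum is nonnegative. Every own quadratic term of subnet 2 is nonnegative. Hence both costs are convex.

*Step 3: The auxiliary variables.* Let $\eta$ collect all $\omega,v,t$, and let $\tilde F$ be the pseudo-gradient in the variables $(u,\eta)$. Write $\tilde F_\eta=E\eta+Gu$. We claim that $E$ is positive definite.

The derivatives of (9) with respect to $\sigma$, $v$ and $t$ are

$$\pi=Y+y+t,\qquad \pi+2v,\qquad Y+t/\kappa. \tag{10}$$

Set $u=0$. By (10), a term (9) contributes to $\eta^TE\eta$ the amount

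$$y(Y+y)+2v^2-\frac\kappa4(Y+y)^2+\frac1\kappa\Big(t+\frac\kappa2(Y+y)\Big)^2. \tag{11}$$

Subnet 2 contributes $y(Y+y)$ at $O_k$, and the production cost of arc $e$ contributes $\frac23\omega_e^2$.

In a given market, let $a$ and $b$ be the supplies of subnets 1 and 2. Since $u=0$, $a$ is the variable $v$ of subnet 1. Omitting the last square in (11), the total at $O_k$ is

$$3a^2+ab+\tfrac74b^2\ge2a^2 .$$

At $I_k$, with $v$ denoting the loop variable of subnet 2, the corresponding total is

$$\tfrac54a^2-\tfrac32ab+\tfrac38b^2+2v^2=\tfrac54\big(a-\tfrac35b\big)^2-\tfrac3{40}b^2+2v^2 .$$

Here $b=v+\sum_{e\to k}\omega_e$ has at most three terms. Thus $\frac3{40}b^2\le\frac9{40}(v^2+\sum_{e\to k}\omega_e^2)$. Since $\frac9{40}<\frac23$, we get $\eta^TE\eta\ge0$. Equality forces all $\omega$ and all $v$ of subnet 2 to vanish, then all $a$, and finally all $t$ by (11). This proves the claim.

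The matrix $E$ is block diagonal with one block per gate. A block contains the gate's arcs, the loops at $O_{k'}$ for its inputs, and the loops at $I_k$ for its outputs. Only three different blocks occur. So an absolute integer constant $C\ge1$ bounds the norms $\|\cdot\|_\infty$ of $E^{-1}$, of $E^{-1}G$, and of the Jacobian of $\tilde F$.

*Step 4: Elimination.* Put $\eta^\circ(u)=-E^{-1}Gu$. At this point the last two expressions in (10) vanish, which gives

$$\pi=\frac{2\big[(1-\kappa)Z+(2-\kappa)\sigma\big]}{4-\kappa},\qquad y=\sigma-\frac\pi2 .$$

In particular,

$$\kappa=1:\quad\pi=y=\tfrac23\sigma;\qquad\qquad\kappa=\tfrac52:\quad\pi=-2Z-\tfrac23\sigma. \tag{12}$$

Let $S_k$ and $S'_k$ be the sums of $\omega_e$ over the arcs entering and leaving $k$, respectively. By (12), subnet 1 supplies $\frac23u_{k'}$ to $O_{k'}$. The equation for the arc $e=(k',k)$ is therefore

$$\big(\tfrac23u_{k'}+2S'_{k'}\big)+\tfrac23S_k+\tfrac23\omega_e=0 .$$

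Solving gate by gate gives $S_k=-(Wu)_k/a_k$. Here $a_k=5,6,8$ when $k$ is an output of a gate of type $(1,1),(2,1),(1,2)$, respectively.

Set $\beta_k=4/(3a_k)\ge\frac16$ and give $u_k$ the linear cost $\beta_kc_ku_k$. All other linear terms are zero. Subnet 2 supplies $\frac23S_k$ to $I_k$, so (12) yields

$$\tilde F_{u_k}(u,\eta^\circ(u))=\tfrac23u_k+\big(-\tfrac43S_k-\tfrac23u_k\big)+\beta_kc_k=\beta_kH_k(u). \tag{13}$$

*Step 5: Boxes and errors.* Give every $\omega,z,z'$ the box $[-4C/h,4C/h]$. Put $\delta=1/(648C^3)$ and add $\delta h^2\|x^j\|^2$ to $f^j$, in the original coordinates. Assumption 1 now holds, and $Q_i^j\succeq\frac12\delta h^2I$.

Let $x$ be a $\delta h$-equilibrium. Absorb the value at $x$ of the regularizing gradient into the residual. Then $x$ satisfies (5) for the unregularized mapping, with $\|\xi\|_\infty\le9C\delta h$.

We have $\partial_z=\partial_v$ and $\partial_{z'}=\partial_v+h\partial_t$. The residual in the new variables therefore satisfies $\|\tilde\xi\|_\infty\le18C\delta\le1$.

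Fix $u$ and $\xi$. The other coordinates solve a box VI whose matrix is congruent to $E$. Its mapping vanishes at

$$\eta=\eta^\circ(u)+E^{-1}\tilde\xi_\eta .$$

This point has $\|\eta\|_\infty\le2C$, so $|z'|\le2C/h$ and $|z|\le4C/h$. It lies in the box, and by (F3) it is the auxiliary part of $x$.

By (13), $\tilde F_{u_k}$ at this point differs from $\beta_kH_k(u)$ by at most $18C^3\delta$. After division by $\beta_k$, the point $u$ solves $\mathrm{VI}(H,[-1,1]^N)$ with error at most $6(9C+18C^3)\delta\le\frac14$. Take $c_0=\delta/2$. ∎

**Proof of Lemma 4:** Take $d$ and $y$ from Lemma 2. For a permutation $\pi$ of $[m]$, let $d_\pi,y_\pi$ be the permuted vectors, and put

$$G=\sum_\pi\operatorname{diag}(y_\pi)J(d_\pi)\operatorname{diag}(y_\pi).$$

This matrix is invariant under simultaneous permutations of rows and columns. Its diagonal is positive, and $\mathbf 1^TG\mathbf 1=m!\,y^TJ(d)y<0$. Hence there are rationals $\mu,\alpha>0$ with

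$$G+\mu I=\alpha(mI-\mathbf 1\mathbf 1^T).$$

Given a circuit, let subnet $j$ own a coordinate $x_k^j$ for each node $k$. Its box is $[-1,1]$ for $j=1$ and $[-2,2]$ otherwise. For each $k$ and $\pi$, create a market with slopes $d_\pi$ that receives $(y_\pi)_jx_k^j$ from subnet $j$. These markets contribute $Gx_k$ to the mapping, where $x_k=(x_k^j)_j$.

Put $\lambda=\mu/(8(\Delta+1))$ and $\beta=\lambda(\Delta-1)$. For each pair with $W_{kk'}=1$, create two more markets:

- one with slopes $\lambda(\Delta,1,\dots,1)$, receiving $x_k^1$ and $x_{k'}^2$;
- one with slopes $\lambda\mathbf 1$, receiving $x_k^1$ and $-x_{k'}^2$.

Together they add $2\lambda(\Delta+1)x_k^1+\beta x_{k'}^2$ to $F_k^1$, and $4\lambda x_{k'}^2$ to $F_{k'}^2$. Each coordinate occurs in at most two such pairs, so its added diagonal coefficient is at most $\mu/2$. Choose the positive diagonal matrix $2Q$ to raise each such coefficient to $\mu$. Let $g^1=\beta c$ and $g^j=0$ for $j\ge2$. The family is bounded, and

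$$F_k^1=\alpha\sum_l(x_k^1-x_k^l)+\beta H_k(x^2),\qquad F_k^j=\alpha\sum_l(x_k^j-x_k^l)\quad(j\ge2).$$

Consider a $\delta$-solution with $\delta\le\alpha$. For fixed $x_k^1$, the coordinates $(x_k^j)_{j\ge2}$ solve a VI with the positive definite matrix $\alpha(mI-\mathbf 1\mathbf 1^T)$ of order $m-1$. Its inverse is $(I+\mathbf 1\mathbf 1^T)/(\alpha m)$, whose norm $\|\cdot\|_\infty$ is $1/\alpha$.

The zero of the perturbed mapping is thus within $\delta/\alpha$ of $x_k^1\mathbf 1$ and lies in the box. By (F3), $|x_k^j-x_k^1|\le\delta/\alpha$. Consequently $x^1$ is an $(m/\beta+2/\alpha)\delta$-solution of $\mathrm{VI}(H,[-1,1]^N)$. For a small constant $\delta$, Lemma 3 applies. ∎

**Proof of Lemma 5:** Fix an even $\ell\ge4$ that is at least twice the $\ell_1$-norm of every column of every $B^j$. Replace coordinate $k$ by $z_{k,1},\dots,z_{k,\ell}\in[-R_k,R_k]$, with the same owner. Write $\zeta_{k,\tau}=(-1)^\tau z_{k,\tau}$.

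If coordinate $k$ has coefficient $n\ne0$ in market $s$, choose $|n|$ unused indices $\tau$ with $(-1)^\tau=\operatorname{sgn}n$. Prosumer 1 delivers these $z_{k,\tau}$ to $s$, each at production cost $Q_{kk}z_{k,\tau}^2/\ell$.

Prosumer 1 delivers each remaining $z_{k,\tau}$ to a separate new market with all slopes $Q_{kk}/(2\ell)$. Its production cost is $Q_{kk}z_{k,\tau}^2/(2\ell)$, so its total quadratic cost is again $Q_{kk}z_{k,\tau}^2/\ell$. Every copy has linear cost $g_k\zeta_{k,\tau}/\ell$.

Let $\phi(\zeta)$ be the pseudo-gradient of these costs in the variables $\zeta$. By construction,

$$\sum_\tau\phi_{k,\tau}(\zeta)=F_k(x)\quad\text{whenever }\zeta_{k',\tau}=x_{k'}\text{ for all }k',\tau. \tag{14}$$

The family is bounded, so a constant $C$ bounds both $\|\phi\|_\infty$ on the box and the $\ell_\infty$-Lipschitz constant of $\phi$.

Now link the copies, reading $\tau$ modulo $\ell$. Let $K$ be a large integer.

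- In case (a), add for each $k,\tau$ a market with all slopes $K$. It receives $z_{k,\tau}$ from prosumer 2 and $z_{k,\tau+1}$ from prosumer 3. This adds $KV_k$ to the owner's cost, where $V_k=\sum_\tau(\zeta_{k,\tau}-\zeta_{k,\tau+1})^2$. Production costs are split equally.
- In case (b), impose $|z_{k,\tau}+z_{k,\tau+1}|\le1/K$. The origin is a Slater point.

Take an $\varepsilon$-equilibrium with $\varepsilon\le1$, and let $o_k=\max_\tau\zeta_{k,\tau}-\min_\tau\zeta_{k,\tau}$. In case (b), $o_k\le\ell/K$. In case (a), test (5) against the point obtained by replacing block $k$ with $\zeta_{k,1}\mathbf 1$. This gives $2KV_k\le(C+1)\ell o_k$, while $V_k\ge o_k^2/\ell$ by Cauchy–Schwarz. In both cases,

$$o_k\le\bar o:=(C+1)\ell^2/K .$$

If $\bar o<2$, no block touches both ends of its interval. Let $x_k$ be the touched endpoint if there is one, and $\zeta_{k,1}$ otherwise.

Sum the components of (5) over block $k$, in the variables $\zeta$. The gradient of $V_k$ and the normals of the linking constraints sum to zero. The box normals sum to an element of $N_{[-R_k,R_k]}(x_k)$. By (14), $x$ is an $\ell(\varepsilon+C\bar o)$-solution of the signed network. Choose the constants $K$ and $\varepsilon$ so that this error is at most $\delta$. ∎

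**Proof of Corollary 1:** Membership in PPAD follows from Lemma 1.

*Part 1.* Take $h=\frac14$ in Theorem 3 and double all costs, so that the slopes are $2$ and $\frac52$. Each coordinate then has the same production coefficient $a\in(0,1]$ for both prosumers.

Replace the coordinate by $n=\lceil2/a\rceil$ copies $z_\tau$ with the same deliveries and linear coefficient. Give each copy the production coefficient $na\in[2,3]$ and the original interval scaled by $1/n$. The new cost is the old cost evaluated at the sums of the copies, plus convex terms $2a(n\sum_\tau z_\tau^2-(\sum_\tau z_\tau)^2)$. So Assumption 1 is preserved.

In an $\varepsilon$-equilibrium, $nz_\tau=P((\xi_\tau-\psi)/(4a))$. Here $P$ is the projection onto the original interval, and $\psi$ is the linear and market part of the marginal cost, which is common to all copies. By the intermediate value theorem, $\sum_\tau z_\tau=P((\xi-\psi)/(4a))$ for some $|\xi|\le\varepsilon$. The sums therefore form an $\varepsilon$-equilibrium of the network before splitting.

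*Part 2.* For $m\le13$ we have $\lfloor m^2/4\rfloor\le3(m+1)$, so $\Delta_m\ge3$ by (8). Apply Theorem 2.

*Part 3.* Since $\Delta_{14}<2.9$, take the hard networks of Lemmas 4 and 5(a) with $\Delta=2.9$. Each slope vector has the form $\lambda_s\hat d_s$, where $\hat d_s\in\{1.01,\,2.929\}^{14}$ and $\lambda_s$ lies in a fixed finite set of positive rationals. After multiplying all costs by a constant, the $\lambda_s$ are integers bounded by some $\Lambda$.

Replace market $s$ by $\lambda_s$ copies with slopes $\hat d_s$. Replace each delivery to $s$ by $n$ deliveries to each copy. This multiplies the market term of (2) by $n^2$, and each coordinate needs at most $\nu=3\Lambda n$ prosumers.

Give every subnet $\nu$ prosumers. A prosumer that is not needed for a coordinate $z$ delivers it to a separate new market with slope 2. These markets add at most $2\nu z^2$ to the cost. For a large constant $n$, the coefficient $2\nu$ is smaller than every diagonal entry of $n^2Q$. Subtract the added terms from the production cost $n^2Q$, and multiply $g$ by $n^2$. The new costs are exactly $n^2$ times the old ones, and all slopes lie in $(1,3)$. ∎
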